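\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\appref}[1]{Appendix~\ref{#1}}

\title{A Characterization of the Valid Multipliers for Refitting Kernel Ridge Regression via Tail Comparison with Random Signs}
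\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a kernel ridge fit can be bounded by multiplying an envelope of the noise by random multipliers, refitting, and recording how far the fit moves. Ni and Huo (2026) use Gaussian multipliers and argue that this choice is forced.

We determine all symmetric multiplier laws for which the procedure works. Let $\xi$ be a vector of independent copies of the multiplier and $\eps$ a vector of random signs. We prove that $\Pr(\norm{A\eps}\ge t)\le C\,\Pr(\norm{A\xi}\ge t)$ holds with one constant for all matrices $A$ and thresholds $t$ if and only if it holds for identity matrices, that is, if and only if $\inf_n\Pr(\xi_1^2+\dots+\xi_n^2\ge n)>0$. Every unit-variance law with a finite fourth moment qualifies, and no lower moment suffices. Pinelis's Rademacher--Gaussian tail inequality thus holds in every dimension with uniform, discrete, or Student variables in place of the Gaussian. For refitting this gives a dichotomy. Either the miscoverage is at most a constant times its nominal value, for every linear smoother and with no additive remainder, or the worst-case coverage is zero. Among unit-variance laws the smallest constant is two. Signs attain it, and no multiplier with Anderson's monotonicity property does.
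\end{abstract}

\medskip
\noindent\textit{Keywords:} Eaton--Pinelis inequality; kernel ridge regression; multiplier bootstrap; quadratic form; tail comparison; wild refitting

\section{Introduction}
\label{sec:intro}

Every wild bootstrap requires a law for its multipliers. Signs, Gaussians, and several discrete laws are in common use, and the choice among them is usually made on asymptotic grounds. For a finite-sample confidence bound, one first has to know which laws give a guarantee at all.

We study this question for the refit of \citet{niHuo2026}. Responses $y=f^*+w$ are observed on a fixed design, the noise $w$ is symmetric, and the fit is a linear smoother $\widehat f=Hy$, such as kernel ridge regression. The random part of the error is $\norm{H(\eps\circ|w|)}_n$, where $\eps$ holds the signs of the noise and $\circ$ is the entrywise product. The refit replaces the unknown magnitudes $|w|$ by an envelope $a\ge|w|$ and the signs by simulated multipliers $\xi$. It then reports an upper quantile of the movement $\norm{H(\xi\circ a)}_n$.

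Ni and Huo take $\xi$ Gaussian for two reasons. Enlarging the envelope enlarges the Gaussian movement, by the inequality of \citet{anderson1955}. Also, the Gaussian movement has a heavier upper tail than the true error, up to a Berry--Esseen remainder. They note that signs lack the first property and conclude that the construction needs Gaussians. Their remainder is small only if the noise is spread over many coordinates and many eigendirections of the smoother.

Which laws could be used instead? A guarantee for all smoothers requires an inequality of the form
\begin{equation}
\Pr\bigl(\norm{A\eps}\ge t\bigr)\;\le\;C\,\Pr\bigl(\norm{A\xi}\ge t\bigr)
\qquad\text{for all matrices $A$ and all $t\ge0$},
\label{eq:comparison}
\end{equation}
with the Euclidean norm and \emph{the same threshold on both sides}. In high dimension these norms are concentrated, so comparisons that rescale $t$ by a constant say nothing about \eqref{eq:comparison}. For Gaussian $\xi$, the inequality was proved by \citet{pinelis1994} when $A$ is a row vector or a projection, and by \citet{chasapis2021} when $A$ has rank two. Both proofs use log-concavity of an explicitly known tail. For a general multiplier the law of $\norm{A\xi}$ is not explicit, and it can have atoms, gaps, and polynomial tails.

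One obstruction is evident. For $A=I_n$ and $t=\sqrt n$ the left side of \eqref{eq:comparison} equals one, so the law $\mu$ of the multiplier must satisfy
\begin{equation}
\pi(\mu)\;:=\;\inf_{n\ge1}\,\Pr\bigl(\xi_1^2+\dots+\xi_n^2\ge n\bigr)\;>\;0 .
\label{eq:pi}
\end{equation}
Our main result is that there is no other obstruction.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt,topsep=2pt]
\item \textbf{All valid multipliers.} A symmetric law satisfies \eqref{eq:comparison} if and only if it satisfies \eqref{eq:pi} (Theorem~\ref{thm:main}). At unit variance, four moments suffice and fewer do not (Corollary~\ref{cor:four}). To our knowledge this is new even when $A$ is a single row.
\item \textbf{A dichotomy for the refit.} Under \eqref{eq:pi}, the refit at nominal level $1-\alpha$ fails with probability at most $\Lambda(\mu)\alpha$, for a finite factor $\Lambda(\mu)$ that depends on the multiplier alone. There is no delocalization term and no Monte Carlo term. Otherwise its worst-case coverage is zero (Proposition~\ref{prop:calibration} and Theorem~\ref{thm:main}).
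\item \textbf{The best multiplier.} At unit variance $\Lambda(\mu)\ge2$, with equality for signs. Monotonicity in the envelope holds exactly for the unimodal laws, and each of these has $\Lambda(\mu)>2.36$ (Theorem~\ref{thm:best}).
\end{enumerate}

The statistical statements concern a smoother fixed in advance and an envelope that really dominates the noise. The upper bound that our proof gives for $\Lambda(\mu)$ is far too large for numerical use. For signs the factor is known exactly.

\section{Setup}
\label{sec:setup}

We identify functions with their values at the $n$ design points. The data are $y=f^*+w\in\R^n$, and the fit is $\widehat f=Hy$ for a deterministic matrix $H$. Kernel ridge regression is the case $H=K(K+n\lambda I)^{-1}$, with Gram matrix $K\succeq0$ and penalty $\lambda>0$. The target is the realized error $\mathcal E(\widehat f):=\norm{\widehat f-f^*}_n^2$. Other recurring symbols are listed in Table~\ref{tab:notation}. Inequalities between vectors are entrywise.

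\begin{table}[t]
\centering
\caption{Recurring symbols.}
\label{tab:notation}
\small
\begin{tabular}{@{}ll@{}}
\toprule
$\norm{x}$, $\norm{x}_n$ & Euclidean norm, and $\norm{x}/\sqrt n$\\
$\norm{M}_F$, $\norm{Z}_{L^k}$ & Frobenius norm of a matrix, and $L^k$ norm of a random variable\\
$\eps$, $\eps'$ & independent uniform vectors in $\{-1,1\}^n$\\
$\xi$ & vector of independent variables with a common symmetric law $\mu$\\
$M$, $N$ & a positive semidefinite matrix, and $M$ with its diagonal set to zero\\
$M_u$, $N_u$ & matrices with entries $M_{ij}\sqrt{u_iu_j}$ and $N_{ij}\sqrt{u_iu_j}$, for $u\ge0$\\
$Q_M(x)$ & the centred form $x^\top Mx-\tr M$, so that $Q_M(\eps)=\eps^\top N\eps$\\
\bottomrule
\end{tabular}
\end{table}

\begin{assumption}[Symmetric noise]
\label{as:noise}
The noise is $w=\eps\circ|w|$, with $\eps$ independent of $|w|$.
\end{assumption}

\begin{assumption}[Envelope and bias input]
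\label{as:inputs}
A vector $a$ and a number $b$, which may depend on $y$, satisfy $a\ge|w|$ and $b\ge\norm{(H-I)f^*}_n$ almost surely.
\end{assumption}

No moment of the noise is assumed. For kernel ridge regression with a known bound on the kernel norm of $f^*$, \citet[\S3.3]{niHuo2026} give closed-form inputs that satisfy Assumption~\ref{as:inputs}.

\section{The refit bound with a general multiplier}
\label{sec:bound}

Fix $L\ge1$ and $\alpha\in[1/(L+1),1)$. Draw independent copies $\xi^{(1)},\dots,\xi^{(L)}$ of $\xi$, independently of the data. Refitting at $y+\xi^{(j)}\circ a$ moves the fit by $m_j:=\norm{H(\xi^{(j)}\circ a)}_n$. With $m_{(k)}$ the $k$th smallest movement, set
\begin{equation}
\widehat U_\alpha:=\bigl(m_{(k)}+b\bigr)^2,\qquad k:=\lceil(L+1)(1-\alpha)\rceil .
\label{eq:ucb}
\end{equation}
For Gaussian $\mu$ this is the bound of Ni and Huo. Its worst-case behaviour is governed by one number.

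\begin{definition}[Level factor]
\label{def:factor}
The level factor $\Lambda(\mu)$ is the least constant such that
\begin{equation}
\Pr\bigl(\norm{A(\eps\circ u)}\ge t\bigr)\;\le\;\Lambda(\mu)\,\Pr\bigl(\norm{A(\xi\circ a)}\ge t\bigr)
\label{eq:factor}
\end{equation}
for all $n$, all matrices $A$ with $n$ columns, all $t\ge0$, and all deterministic vectors $0\le u\le a$. If there is no such constant, $\Lambda(\mu):=\infty$.
\end{definition}

\begin{proposition}[Calibration]
\label{prop:calibration}
Under Assumptions~\ref{as:noise} and~\ref{as:inputs},
\begin{equation}
\Pr\bigl(\mathcal E(\widehat f)>\widehat U_\alpha\,\big|\,|w|\bigr)\;\le\;\Lambda(\mu)\,\alpha .
\label{eq:validity}
\end{equation}
No smaller factor works for all $\alpha$, all $L$, and all kernel ridge problems that satisfy the assumptions. If $\pi(\mu)=0$, then for every $\alpha$ and $L$ the infimum of the coverage over these problems is zero.
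\end{proposition}

The proof is in \appref{app:calibration}. The envelope plays only a small part in \eqref{eq:factor}. By Kahane's contraction principle (Lemma~\ref{lem:kahane}), replacing $u$ by $a$ on the left costs at most a factor of two. Hence $\Lambda(\mu)$ is finite exactly when \eqref{eq:comparison} holds.

\section{Validity and optimality}
\label{sec:theory}

\subsection{Validity}

For a law of unit variance, put $V:=\xi_1^2-1$ and
\[
\nu:=\E|V|,\qquad v(x):=\E\min(|V|,x)^2,\qquad r(x):=\E(|V|-x)_+ .
\]
Here $\nu\le2$, and $\nu=0$ only for signs. When $\nu>0$, define also
\begin{equation}
\delta:=\inf_{x\ge\nu}\ \frac{v(x)}{v(x)+2x\,r(x)} .
\label{eq:delta}
\end{equation}

\begin{theorem}[Valid multipliers]
\label{thm:main}
For a symmetric law $\mu$ on $\R$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt,topsep=2pt]
\item $\Lambda(\mu)<\infty$.
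\item $\pi(\mu)>0$.
\item Either $1<\E\xi_1^2\le\infty$, or $\E\xi_1^2=1$ and $x\,r(x)=O(v(x))$ as $x\to\infty$.
\end{enumerate}
For unit-variance laws other than signs, \textup{(c)} says that $\delta>0$, and $\Lambda(\mu)$ is then bounded in terms of $\nu$ and $\delta$ alone.
\end{theorem}

The proof is in \appref{app:main}. Its substance is the implication from (c) to (a) at unit variance. There $\norm{A\xi}^2$ and $\norm{A\eps}^2$ have the same mean, so there is no margin in the scale.

\begin{corollary}[Four moments]
\label{cor:four}
Inequality \eqref{eq:comparison} holds for every symmetric law with $\E\xi_1^2=1$ and $\E\xi_1^4<\infty$. It also holds for every standardized Student law with more than two degrees of freedom. It fails for some symmetric unit-variance law with $\E|\xi_1|^q<\infty$ for all $0<q<4$.
\end{corollary}

The proof is in \appref{app:four}. The first statement covers the uniform law, the Laplace law, the six-point law of \citet{webb2023}, and the Gaussian.

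All unit-variance multipliers give the same rate guarantee. At least $L+1-k\ge L\alpha/2$ of the movements are as large as $m_{(k)}$, so
\[
\E\bigl[m_{(k)}^2\,\big|\,y\bigr]\;\le\;\frac2\alpha\cdot\frac1n\sum_{i=1}^na_i^2\,(H^\top H)_{ii}.
\]
The right side does not involve $\mu$. In proving their rate theorem, Ni and Huo show that this average and $b^2$ have the minimax order. Under their assumptions, \eqref{eq:ucb} therefore has that order for every unit-variance multiplier.

\subsection{The mechanism}
\label{sec:mechanism}

The classical route to a tail comparison compares moments such as $\E(\norm{A\eps}-t)_+^3$ and $\E(\norm{A\xi}-t)_+^3$. It then converts the second moment into a probability, using regularity of the tail of $\norm{A\xi}$. That regularity is missing here. However, given its magnitudes, $\xi$ is a vector of weighted signs, and a quadratic form in signs always has a small overshoot.

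\begin{lemma}[Overshoot]
\label{lem:overshoot}
Let $N$ be symmetric with zero diagonal, $X:=\eps^\top N\eps$, $s\in\R$, and $q:=\Pr(X>s)$. For a universal constant $C$,
\[
\E(X-s)_+^4\;\le\;C\,q\,\Bigl(\frac{|s|+\norm{N}_F}{\log(e/q)}\Bigr)^4 ,
\]
where the right side is zero if $q=0$.
\end{lemma}

Averaging this bound over the magnitudes loses too much. The average can be dominated by rare magnitudes for which $q$ is large and the logarithm gives no gain. A power below one suppresses those magnitudes. The key observation is that the convexity behind the moment comparison survives such a power.

\begin{lemma}[Convexity of a fractional power]
\label{lem:convex}
Let $M\succeq0$, $s\in\R$, and $\theta:=39/40$. For $u\in[0,\infty)^n$ put
\[
\Phi(u):=\E\bigl(Q_M(\eps\circ\sqrt u)-s\bigr)_+^4 .
\]
Then $\Phi^\theta$ is convex in each coordinate of $u$.
\end{lemma}

At tail probability $e^{-p}$, these two lemmas compare the tails of $Q_M(\eps)$ and $Q_M(\xi)$ at thresholds whose ratio is $1+c/p$. To close this gap we insert an intermediate multiplier whose magnitudes fluctuate by about $p^{-1/2}$. With constant probability the fluctuation raises the form by the required amount, provided the gradient $M\eps$ is large. The next lemma shows that it is.

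\begin{lemma}[Gradient on the tail event]
\label{lem:gradient}
For $M\succeq0$ and $s,p>0$,
\[
\Pr\Bigl(Q_M(\eps)\ge s,\ \norm{M\eps}<\frac{s}{2\sqrt p}\Bigr)\le e^{-p}.
\]
\end{lemma}

Together the lemmas give a comparison at every depth in the tail from a single moment of fixed order.

\begin{proposition}[Comparison under a moment bound]
\label{prop:core}
There are universal constants $c_1,C>0$ with the following property. Let $U_1,\dots,U_n$ be independent, bounded, nonnegative, and independent of $\eps$, with $\E U_i=1$ and $\E|U_i-1|\ge\nu_0\in(0,1]$. Let $M\succeq0$, $s>0$, and $p\ge\nu_0^{-2}$, and put
\[
W:=s+|\tr M_U-\tr M|+\norm{M_U}_F .
\]
If $\Pr\bigl(Q_M(\eps\circ\sqrt U)>s\bigr)\le e^{-p}$, then
\[
\Pr\bigl(Q_M(\eps)\ge(1-c_1/p)\,s\bigr)\;\le\;C\,\bigl(\norm{W}_{L^{312}}/s\bigr)^4\,e^{-p}.
\]
\end{proposition}

The proofs are in Appendices~\ref{app:overshoot}--\ref{app:core}. To deduce Theorem~\ref{thm:main} we truncate the multipliers so that $\norm{W}_{L^{312}}=O(s)$. Condition (c) makes the variance lost in the truncation exponentially small in $p$, and the spare factor $1-c_1/p$ absorbs it.

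\subsection{Optimality of signs}

Call $\mu$ \emph{envelope-monotone} if $\norm{A(\xi\circ a)}$ is stochastically at least as large as $\norm{A(\xi\circ u)}$ for all $A$ and all $0\le u\le a$. This is the property for which Ni and Huo invoke Anderson's inequality. A symmetric law is \emph{unimodal} if it has a nonincreasing density on $(0,\infty)$; an atom at zero is allowed.

\begin{theorem}[The least level factor]
\label{thm:best}
Let $\mu$ be symmetric with unit variance.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt,topsep=2pt]
\item $\Lambda(\mu)\ge2$, and equality holds for signs.
\item $\mu$ is envelope-monotone if and only if it is unimodal. In that case $\Lambda(\mu)\ge(3+\sqrt3)/2>2.36$.
\end{enumerate}
\end{theorem}

The proof is in \appref{app:best}. For the Gaussian, the choice $A=[1,1]$ and $t=2$ gives $\Lambda>3.17$, the scalar constant of \citet{bentkus2015}. By Proposition~\ref{prop:calibration}, the sign refit run at $\alpha/2$ has coverage at least $1-\alpha$ for every linear smoother. The cancellation example of \citet[\S3.2]{niHuo2026} is correct, but it shows only that the factor two is needed. It does not exclude a guarantee for signs.

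\section{Related work}
\label{sec:related}

Earlier comparisons with signs either fix a special dominating law, or compare moments, or move the threshold. We describe them and then credit the ingredients of the proof.

\paragraph{Tail comparison at the same threshold.}
The subject begins with tests under symmetry \citep{efron1969,eaton1970}. \citet{pinelis1994} proved the Gaussian case of \eqref{eq:comparison} for rows and projections, and \citet{bentkus2015} found the best scalar constant. \citet{nayar2018} treat scalar combinations of spherical vectors. \citet{chasapis2021} prove the Gaussian case in rank two and conjecture it in all ranks; that statement is one instance of Corollary~\ref{cor:four}. The general method of \citet{pinelis1998} turns a moment comparison into a bound by a regular majorant of the dominating tail, such as its least log-concave majorant. A simulation sees the tail itself, which is what Theorem~\ref{thm:main} controls.

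\paragraph{Moment comparison and contraction.}
Among symmetric variables of a given variance, signs minimize a large class of generalized moments \citep{eaton1970,pinelis1994,figiel1997}. Lemma~\ref{lem:convex} with $\theta=1$ is a statement of this kind; we need it with $\theta<1$. The contraction principles in \citet[Chapter~4]{ledoux1991} hold in every norm, but they rescale the threshold when signs are compared with another unit-variance law. In general norms this cannot be avoided, because $\E|\xi_1|<1$ makes \eqref{eq:comparison} false in $\ell_1$. \citet{chasapis2021} make this observation for the Gaussian.

\paragraph{Multipliers in resampling.}
\citet{mammen1993}, \citet{davidson2008}, and \citet{webb2023} propose multiplier laws for the wild bootstrap. \citet{wainwright2025} introduced wild refitting with signs. The envelope, the movement statistic, and the bound \eqref{eq:ucb} are due to \citet{niHuo2026}. Their guarantee adds remainders to $\alpha$, whereas \eqref{eq:validity} multiplies $\alpha$ by a constant. Theirs is sharper when the remainders are small compared with $\alpha$.

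\medskip
Applying a hypercontractive or log-Sobolev inequality to a truncated function is an idea of \citet{bks2003}, developed by \citet{devroye2008} and \citet{klartag2021}; see also \citet{keller2019}. Lemma~\ref{lem:overshoot} combines it with the eigenvalue equation of a homogeneous chaos. Lemma~\ref{lem:gradient} uses the standard Gaussian linearization, as in \citet{hsu2012}. Truncated-moment criteria for the sign of a random walk, of the type relating (b) and (c), go back to \citet{kesten1994}. In Theorem~\ref{thm:best}, the upper bound for signs is Kahane's, and the sufficiency of unimodality belongs to the classical theory of peakedness \citep{birnbaum1948,anderson1955,kanter1977}.

\section{Discussion}
\label{sec:discussion}

Whether a symmetric multiplier calibrates the refit for every linear smoother is decided by multiples of the identity. Gaussianity, smoothness, and monotonicity in the envelope are all unnecessary, and signs have the best worst-case level.

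We have not determined whether signs are the only unit-variance law with $\Lambda(\mu)=2$, or whether $\Lambda(\mu)$ is bounded by a function of $\pi(\mu)$ alone. Asymmetric multipliers, such as Mammen's, are also outside the argument, which conditions on the magnitudes and needs fair signs to remain.

\appendix
\section{Proofs}
\label{app:proofs}

A symmetric vector $\xi$ is always represented as $\eps\circ|\xi|$ with independent factors. For symmetric $N$ with zero diagonal, $\norm{\eps^\top N\eps}_{L^2}=\sqrt2\,\norm{N}_F$.

\subsection{Probabilistic tools}

\begin{lemma}[Kahane's contraction principle; {\citealp[Theorem~4.4]{ledoux1991}}]
\label{lem:kahane}
If $0\le u\le a$, then $\Pr(\norm{A(\eps\circ u)}\ge t)\le2\,\Pr(\norm{A(\eps\circ a)}\ge t)$ for all $A$ and $t$.
\end{lemma}

\begin{lemma}[Polynomials of degree two]
\label{lem:bonami}
Let $Z$ be a polynomial of degree at most two in independent signs, with $\E Z=0$. With $c_0:=1/1296$ and any $p\ge2$,
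\[
\Pr\bigl(Z\ge c_0\norm{Z}_{L^2}\bigr)\ge c_0,\qquad
\Pr\bigl(|Z|>ep\norm{Z}_{L^2}\bigr)\le e^{-p}.
\]
\end{lemma}

\begin{proof}
Hypercontractivity gives $\norm{Z}_{L^p}\le(p-1)\norm{Z}_{L^2}$ \citep[Theorem~9.21]{odonnell2014}, and Markov's inequality gives the second claim. For the first, we may assume $\norm{Z}_{L^2}=1$. H\"older's inequality gives $\E|Z|\ge\norm{Z}_{L^4}^{-2}\ge1/9$, so $\E Z_+\ge1/18$. The Paley--Zygmund inequality then gives $\Pr(Z\ge1/36)\ge1/1296$.
\end{proof}

\begin{lemma}[Log-Sobolev inequality; {\citealp[Chapter~10]{odonnell2014}}]
\label{lem:lsi}
For $h:\{-1,1\}^n\to\R$, let $h^{(i)}$ be $h$ with its $i$th argument negated. Then
\[
\Ent(h^2):=\E[h^2\log h^2]-\E h^2\log\E h^2\;\le\;\tfrac12\textstyle\sum_i\E(h-h^{(i)})^2 .
\]
\end{lemma}

\begin{lemma}[Sums of independent variables; {\citealp[Chapters~4 and~6]{ledoux1991}}]
\label{lem:sums}
Let $Z_i$ be independent centred vectors in a Euclidean space. For a universal $c>0$, the Marcinkiewicz--Zygmund inequality gives $\E\norm{\sum_iZ_i}\ge c\,\E(\sum_i\norm{Z_i}^2)^{1/2}$. For $k\ge2$, Rosenthal's inequality gives
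\[
\E\bigl\lVert\textstyle\sum_iZ_i\bigr\rVert^k\le C_k\Bigl[\bigl(\sum_i\E\norm{Z_i}^2\bigr)^{k/2}+\sum_i\E\norm{Z_i}^k\Bigr].
\]
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:calibration} (calibration)}
\label{app:calibration}

\emph{The bound.} Assume $\Lambda:=\Lambda(\mu)<\infty$ and condition on $|w|$. Put $T:=\norm{Hw}_n$ and $G(t):=\Pr(T\ge t)$, so that $\Pr(G(T)\le x)\le x$ for $x\in[0,1]$. Since $\norm{\widehat f-f^*}_n\le T+b$, miscoverage implies $m_{(k)}<T$. In that case at most $L-k$ movements reach $T$.

Given $w$, the movements are independent. Apply \eqref{eq:factor} with $u=|w|$ and the realized values of $a$ and $T$. Each movement then reaches $T$ with probability at least $G(T)/\Lambda$. The function $\psi(x):=\Pr(\operatorname{Bin}(L,x)\le L-k)$ is nonincreasing, and $\int_0^1\psi=(L+1-k)/(L+1)\le\alpha$. The miscoverage is therefore at most
\[
\E\,\psi\bigl(G(T)/\Lambda\bigr)\le\int_0^1\psi(x/\Lambda)\,dx\le\Lambda\alpha .
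\]

\emph{Sharpness.} We always have $\Lambda(\mu)>1$. Indeed, take $A=[1,1]$, $u=(1,0)$, $a=(1,1)$, and $t=1$, and note that $\Pr(|\xi_1+\xi_2|<1)>0$ by symmetry. Let $1\le\Lambda'<\Lambda(\mu)$. Choose $A,u,a,t$ for which the left and right probabilities in \eqref{eq:factor} satisfy $P_0>\Lambda'P_1$, and choose $\alpha\in(P_1,P_0/\Lambda')$.

For small $c>0$, the matrix $H:=c(A^\top A)^{1/2}$ is the kernel ridge smoother of $K:=n\lambda H(I-H)^{-1}$. Take $f^*=0$, $b=0$, $|w|=u$, and the constant envelope $a$. As $L\to\infty$, we have $m_{(k)}<ct/\sqrt n$ with probability tending to one. The lower limit of the miscoverage is thus at least $P_0>\Lambda'\alpha$.

\emph{Zero coverage.} Take $K=I$, $f^*=0$, $b=0$, and $|w_i|=a_i=1$. Coverage requires $\norm{\xi^{(j)}}^2\ge n$ for some $j$. Its probability is at most $L\,\Pr(\norm{\xi}^2\ge n)$, whose infimum over $n$ is $L\pi(\mu)$. \qed

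\subsection{Proof of Lemma~\ref{lem:overshoot} (overshoot)}
\label{app:overshoot}

Put $f:=(X-s)_+$ and assume $q>0$. If $\log(1/q)\le12$, the claim follows from $\norm{f}_{L^4}\le|s|+3\sqrt2\norm{N}_F$. Assume $\log(1/q)>12$.

Let $\mathcal Lh:=\frac12\sum_i(h-h^{(i)})$, so that $\mathcal LX=2X$. Where $f>0$ we have $f-f^{(i)}\le X-X^{(i)}$, and hence $\mathcal Lf\le2X=2(f+s)$. For $x,y\ge0$ we have $(x^2-y^2)^2\le\frac43(x-y)(x^3-y^3)$. Lemma~\ref{lem:lsi} with $h=f^2$ therefore gives
\[
\Ent(f^4)\le\tfrac23\sum_i\E\bigl[(f-f^{(i)})(f^3-(f^{(i)})^3)\bigr]
=\tfrac83\,\E[f^3\mathcal Lf]\le\tfrac{16}3\bigl(\E f^4+|s|\,\E f^3\bigr).
\]
The support of $f$ has probability $q$. So $\Ent(f^4)\ge\log(1/q)\,\E f^4$ by Jensen's inequality, and $\E f^3\le q^{1/4}\norm{f}_{L^4}^3$ by H\"older's. It follows that
\[
\bigl(\log(1/q)-\tfrac{16}3\bigr)\norm{f}_{L^4}\le\tfrac{16}3\,|s|\,q^{1/4}.
\]
The bracket is at least $\frac12\log(e/q)$. \qed

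\subsection{Proof of Lemma~\ref{lem:convex} (convexity of a fractional power)}
\label{app:convex}

Fix $i$, and fix $u_j$ and $\eps_j$ for $j\ne i$. Write $u$ for $u_i$, and put $d:=M_{ii}\ge0$ and $f(x):=x_+^4$. The average over $\eps_i$ has the form $\phi(u)=\psi(z_0+du,u)$, where
\[
\psi(z,u):=\tfrac12\bigl[f(z+\beta\sqrt u)+f(z-\beta\sqrt u)\bigr]
\]
for some $z_0\in\R$ and $\beta\ge0$. We claim that $(\phi')^2\le40\,\phi\phi''$ and $\phi''\ge0$ for $u>0$.

Differentiation gives the following formulas, the second after an integration by parts:
\[
\psi_u=\frac{\beta^2}4\int_{-1}^1f''(z+\beta\sqrt u\,t)\,dt,\qquad
\psi_{uu}=\frac{\beta^4}{16}\int_{-1}^1(1-t^2)f^{(4)}(z+\beta\sqrt u\,t)\,dt .
\]
In particular $\psi_{zu}\ge0$. Put $m:=(z+\beta\sqrt u)_+$. The set of $t\in[-1,1]$ with $z+\beta\sqrt u\,t>0$ is empty or an interval ending at $1$; call its length $\ell\in[0,2]$. Then
\[
\psi\ge\tfrac12m^4,\qquad
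0\le\psi_u\le3\beta^2m^2\ell,\qquad
\psi_{uu}=\tfrac32\beta^4\bigl(\ell^2-\tfrac13\ell^3\bigr)\ge\tfrac12\beta^4\ell^2 .
\]
Hence $\psi_u^2\le36\,\psi\psi_{uu}$. Cauchy--Schwarz gives $\psi_z^2\le\frac43\psi\psi_{zz}$. Since $\phi''\ge d^2\psi_{zz}+\psi_{uu}\ge0$, another use of Cauchy--Schwarz gives
\[
(\phi')^2=(d\psi_z+\psi_u)^2\le\bigl(\tfrac43+36\bigr)\,\psi\,\bigl(d^2\psi_{zz}+\psi_{uu}\bigr)\le40\,\phi\phi'' .
\]

Now average over the other signs. With derivatives taken in $u_i$,
\[
(\Phi')^2\le40\bigl(\E\sqrt{\phi\phi''}\bigr)^2\le40\,\Phi\Phi''.
\]
As $1-\theta=1/40$, the function $(\Phi+\eta)^\theta$ has a nonnegative second derivative on $(0,\infty)$ for every $\eta>0$. Let $\eta\downarrow0$, and use continuity at $u_i=0$. \qed

\subsection{Proof of Lemma~\ref{lem:gradient} (gradient on the tail event)}
\label{app:gradient}

Put $\beta:=2p/s$, and let $B$ be the positive part of the symmetric matrix $\beta M-\beta^2M^2$. If $x_j\ge0$ are the eigenvalues of $\beta M$, those of $B$ are $(x_j-x_j^2)_+\le1/4$. For an independent standard Gaussian vector $\zeta$,
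\[
\E e^{\eps^\top B\eps}=\E e^{\sqrt2\,\zeta^\top B^{1/2}\eps}\le\E e^{\zeta^\top B\zeta}
=\prod_j\bigl(1-2(x_j-x_j^2)_+\bigr)^{-1/2}\le e^{\beta\tr M}.
\]
The last step uses $e^{-2x}\le\min(1,1-2x+2x^2)$ for $x\ge0$. Thus $\E\exp\{\beta Q_M(\eps)-\beta^2\norm{M\eps}^2\}\le1$. On the event in the lemma the exponent exceeds $2p-p=p$, and Markov's inequality finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:core} (comparison under a moment bound)}
\label{app:core}

Constants in this proof are universal. Let $\Phi$ and $\theta$ be as in Lemma~\ref{lem:convex}, and set
\[
\gamma:=\frac{c_0}{6\sqrt p},\qquad \rho:=\sqrt{1-\gamma^2},\qquad c_1:=\frac{c_0^2}{36},\qquad
U_i':=(\rho+\gamma\eps_i')^2=1+2\rho\gamma\eps_i' .
\]
Then $\gamma^2=c_1/p$. We bound $\E\Phi(U)^\theta$ from above, bound $\E\Phi(U')^\theta$ from below, and compare the two.

\emph{Step 1 (upper bound).} We have $Q_M(\eps\circ\sqrt U)=\eps^\top N_U\eps+\tr M_U-\tr M$. Let $q$ be the conditional probability, given $U$, that this exceeds $s$. Put $Z:=e^pq$, so that $\E Z\le1$. When $q>0$ we have $p\le\log(e/q)+\log Z$ and $\log(e/q)\ge1$, whence $p/\log(e/q)\le1+\log_+Z$. Lemma~\ref{lem:overshoot}, applied given $U$, yields
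\[
\Phi(U)\le C\,e^{-p}p^{-4}\,Z(1+\log_+Z)^4\,W^4 .
\]
Since $\theta=78/80$, we have $[Z(1+\log_+Z)^4]^\theta\le C(1+Z)^{79/80}$. Apply H\"older's inequality with exponents $80/79$ and $80$, and note that $80\cdot4\theta=312$. This gives
\begin{equation}
\E\,\Phi(U)^\theta\le C\bigl(e^{-p}p^{-4}\norm{W}_{L^{312}}^4\bigr)^\theta .
\label{eq:upper}
\end{equation}

\emph{Step 2 (lower bound).} Define the event
\[
E:=\Bigl\{Q_M(\eps)\ge\rho^2s,\ \norm{M\eps}\ge\frac{\rho^2s}{2\sqrt p}\Bigr\}.
\]
Expanding the quadratic form and using $\rho^2+\gamma^2=1$,
\[
Q_M(\eps\circ\sqrt{U'})=\rho^2Q_M(\eps)+2\rho\gamma\sum_i\eps_i'\,\eps_i(M\eps)_i+\gamma^2Q_M(\eps\circ\eps').
\]
Fix $\eps\in E$. The first term is at least $\rho^4s\ge(1-2\gamma^2)s$. The other two are centred, orthogonal polynomials in $\eps'$, of degrees one and two. Their sum has $L^2$ norm at least
\[
2\rho\gamma\norm{M\eps}\ge\frac{\gamma s}{2\sqrt p}=\frac{3\gamma^2s}{c_0}.
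\]
By Lemma~\ref{lem:bonami}, we have $Q_M(\eps\circ\sqrt{U'})\ge(1+\gamma^2)s$ with probability at least $c_0$ over $\eps'$.

Suppose $\Pr(E)>0$, and let $J=J(\eps')\in[0,1]$ be the fraction of $\eps\in E$ for which this last inequality holds. Then $\E J^\theta\ge\E J\ge c_0$ and $\Phi(U')\ge J\,\Pr(E)(\gamma^2s)^4$. Therefore
\begin{equation}
\E\,\Phi(U')^\theta\ge c_0\bigl(\Pr(E)\,(c_1s/p)^4\bigr)^\theta ,
\label{eq:lower}
\end{equation}
which also holds if $\Pr(E)=0$.

\emph{Step 3 (convex order).} Put $h:=2\rho\gamma$. Since $p\ge\nu_0^{-2}$, we have $h\le\nu_0/2\le\E(U_i-1)_+=\E(1-U_i)_+$. For $x\ge0$,
\[
\E(U_i-1-x)_+\ge(h-x)_+\ge\E(U_i'-1-x)_+ .
\]
The same holds with $1-U_i$ and $1-U_i'$ in place of $U_i-1$ and $U_i'-1$. The means agree, so $U_i'$ is below $U_i$ in the convex order. By Lemma~\ref{lem:convex}, replacing one coordinate at a time gives $\E\Phi(U')^\theta\le\E\Phi(U)^\theta$.

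Now \eqref{eq:upper} and \eqref{eq:lower} give $\Pr(E)\le C(\norm{W}_{L^{312}}/s)^4e^{-p}$. Lemma~\ref{lem:gradient} gives $\Pr(Q_M(\eps)\ge\rho^2s)\le\Pr(E)+e^{-p}$. Since $W\ge s$ and $\rho^2=1-c_1/p$, the proposition follows. \qed

\subsection{Proof of Theorem~\ref{thm:main} (valid multipliers)}
\label{app:main}

\paragraph{From (a) to (b).} The choice $A=I_n$, $u=a=(1,\dots,1)$, and $t=\sqrt n$ gives
\begin{equation}
\Lambda(\mu)\ge1/\pi(\mu).
\label{eq:identity}
\end{equation}

\paragraph{From (b) to (c).} The law of large numbers excludes $\E\xi_1^2<1$. Suppose $\E\xi_1^2=1$, and put $V_i:=\xi_i^2-1\ge-1$. Let $x\ge2$ with $r(x)>0$. The variable $\min(V_i,x)$ has mean $-r(x)$ and second moment $v(x)$. A union bound and Chebyshev's inequality give, for every $n$,
\[
\pi(\mu)\le\Pr\Bigl(\sum_{i\le n}V_i\ge0\Bigr)\le\frac{n\,v(x)}{x^2}+\frac{v(x)}{n\,r(x)^2}.
\]
Take $n=\lceil x/r(x)\rceil$, which is at most $2x/r(x)$ because $r(x)\le2\le x$. Then $x\,r(x)\le3v(x)/\pi(\mu)$.

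\paragraph{From (c) to (a).} By Lemma~\ref{lem:kahane} it suffices to prove \eqref{eq:comparison}. If $\E\xi_1^2>1$, choose $x$ with $\E\min(\xi_1^2,x)=1$. The multipliers $\eps_i\min(|\xi_i|,\sqrt x)$ are bounded and have unit variance, so they satisfy (c). By Lemma~\ref{lem:kahane}, applied given $|\xi|$, inequality \eqref{eq:comparison} for them implies \eqref{eq:comparison} for $\xi$. For signs there is nothing to prove.

We may therefore assume $\E\xi_1^2=1$ and $\nu>0$. The ratio in \eqref{eq:delta} is continuous and positive, so (c) is equivalent to $\delta>0$. From here on, constants depend only on $\nu$ and $\delta$.

Let $A$ have columns $A_i$, which we may assume nonzero. Put
\[
M:=A^\top A,\qquad d_i:=M_{ii}=\norm{A_i}^2,\qquad s:=t^2-\tr M,\qquad D:=\sum_id_iV_i .
\]
We show that there are constants $p_0$ and $C$ such that, for all $p\ge p_0$,
\begin{equation}
\Pr\bigl(Q_M(\xi)\ge s\bigr)\le e^{-p}\quad\Longrightarrow\quad\Pr\bigl(Q_M(\eps)\ge s\bigr)\le Ce^{-p}.
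\label{eq:goal}
\end{equation}
This gives \eqref{eq:comparison} with the constant $\max(C,e^{p_0})$. Assume the hypothesis of \eqref{eq:goal}. We enlarge $p_0$ finitely many times below.

\emph{Step 1 (a scale for the diagonal part).} Let $\Gamma(z):=\min(|z|,1)^2+2(|z|-1)_+$, which is convex and at most $2|z|$. Define
\[
g(x):=x\,\E\Gamma(V/x)=\frac{v(x)}x+2r(x)\le2\nu .
\]
We have $v(x)=\int_0^x2z\Pr(|V|>z)\,dz$ and $r(x)=\int_x^\infty\Pr(|V|>z)\,dz$. Hence $g'(x)=-v(x)/x^2$, which is at most $-\delta g(x)/x$ for $x\ge\nu$. It follows that
\begin{equation}
g(\ell x)\le\ell^{-\delta}g(x)\qquad(x\ge\nu,\ \ell\ge1).
\label{eq:decay}
\end{equation}
The function
\[
S(x):=\sum_i\E\Gamma(d_iV_i/x)=\frac1x\sum_id_i\,g(x/d_i)
\]
decreases continuously from $\infty$ to $0$. Define $\sigma$ by $S(\sigma)=1$. Jensen's inequality gives $\sum_i\Gamma(d_i\nu/\sigma)\le1$, and so
\begin{equation}
\sigma/d_i\ge\nu\ \text{ for all }i,\qquad \sum_id_i^2\le\sigma^2/\nu^2,\qquad S(\ell\sigma)\le\ell^{-1-\delta}\ \text{ for }\ell\ge1 .
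\label{eq:scale}
\end{equation}
The last inequality uses \eqref{eq:decay}.

\emph{Step 2 (the diagonal part reaches this scale).} We claim that, for some constants $c_2,c_3>0$,
\begin{equation}
\E|D|\le2\sigma,\qquad \Pr(D>c_2\sigma)\ge c_3 .
\label{eq:diag}
\end{equation}
For $x>0$, split each $z_i:=d_iV_i/x$ into its value clipped to $[-1,1]$ and the remainder, and centre both parts. Summing gives $D/x=D_1+D_2$, with
\[
\E D_1^2+\E|D_2|\le\sum_i\E\bigl[\min(|z_i|,1)^2+2(|z_i|-1)_+\bigr]=S(x).
\]
Since $(|D|/x-1)_+\le D_1^2+|D_2|$, \eqref{eq:scale} yields
\begin{equation}
\E(|D|-\ell\sigma)_+\le\ell^{-\delta}\sigma\qquad(\ell\ge1).
\label{eq:ui}
\end{equation}
The case $\ell=1$ gives the first claim in \eqref{eq:diag}.

Next let $T:=\sum_i\min(d_i|V_i|/\sigma,1)^2$. By \eqref{eq:delta} and \eqref{eq:scale}, we have $\delta\le\E T\le1$. Independence gives $\E T^2\le\E T+(\E T)^2\le2$, so $\E\sqrt T\ge\delta^{3/2}/\sqrt2$ by H\"older's inequality. Lemma~\ref{lem:sums} now gives $\E D_+=\frac12\E|D|\ge3c_2\sigma$ for some $c_2\in(0,1)$. With $\ell:=c_2^{-1/\delta}$, \eqref{eq:ui} gives
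\[
3c_2\sigma\le\E D_+\le c_2\sigma+\ell\sigma\,\Pr(D>c_2\sigma)+c_2\sigma .
\]
This proves the second claim, with $c_3=c_2/\ell$.

\emph{Step 3 (the threshold dominates the matrix).} Let $F:=(\sum_{i\ne j}M_{ij}^2\xi_i^2\xi_j^2)^{1/2}$. Given $|\xi|$, the variable $Q_M(\xi)-D$ is a centred quadratic form in signs with $L^2$ norm $\sqrt2F$. Lemma~\ref{lem:bonami} gives
\begin{equation}
\Pr(D+c_0F\ge s)\le e^{-p}/c_0 .
\label{eq:apriori}
\end{equation}
For $p_0$ large, \eqref{eq:diag} and \eqref{eq:apriori} force $s>c_2\sigma$. In particular $s>0$.

By \eqref{eq:decay}, there is a constant $x_0$ with $r(x_0)\le1/2$. Therefore
\[
\E|\xi_1|\ge\frac{\E\min(\xi_1^2,1+x_0)}{\sqrt{1+x_0}}\ge\frac1{2\sqrt{1+x_0}} .
\]
We have $\E F^2=\norm{N}_F^2$, and Jensen's inequality gives $\E F\ge(\E|\xi_1|)^2\norm{N}_F$. By the Paley--Zygmund inequality, $\Pr(F\ge c_4\norm{N}_F)\ge c_4$ for some $c_4>0$. Also $\Pr(D<-4\sigma/c_4)\le c_4/2$ by \eqref{eq:diag}. So $D+c_0F\ge c_0c_4\norm{N}_F-4\sigma/c_4$ with probability at least $c_4/2$. For $p_0$ large, \eqref{eq:apriori} forces this lower bound to be less than $s$. Together with \eqref{eq:scale}, this gives
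\begin{equation}
\sigma+\norm{M}_F\le Cs .
\label{eq:size}
\end{equation}

\emph{Step 4 (large multipliers are rare).} Put
\[
x_1:=s+8\sigma+\max_id_i\le Cs,\qquad B_i:=\{d_iV_i>x_1\}=\{d_i|V_i|>x_1\}.
\]
By \eqref{eq:scale}, $\sum_i\Pr(B_i)\le S(x_1)\le1/8$. By Jensen's inequality $\E|D-d_iV_i|\le\E|D|\le2\sigma$, so $\Pr(D-d_iV_i<-8\sigma)\le1/4$. Consider the events
\[
B_i\cap\{D-d_iV_i\ge-8\sigma\}\cap\bigcap_{j\ne i}B_j^c,\qquad i=1,\dots,n .
\]
They are disjoint, and each implies $D\ge s$. By independence the $i$th has probability at least $\Pr(B_i)/2$. Hence \eqref{eq:apriori} gives
\begin{equation}
\sum_i\Pr(B_i)\le2e^{-p}/c_0 .
\label{eq:rare}
\end{equation}

\emph{Step 5 (truncation).} Put
\[
x_2:=e^{p/312}x_1,\qquad \omega:=e^{-\delta p/312},\qquad
\wt V_i:=\min(V_i,x_2/d_i),\qquad \eta_i:=-\E\wt V_i=r(x_2/d_i).
\]
Take $p_0$ so large that $\omega\le1/4$. Since $2r\le g$ and $x_1\ge\sigma$, \eqref{eq:decay} and \eqref{eq:scale} give $\eta_i\le\frac12\omega\,g(\sigma/d_i)$. Therefore
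\begin{equation}
\max_i\eta_i\le\nu\omega\le\tfrac12,\qquad \sum_id_i\eta_i\le\tfrac12\omega\sigma\le C\omega s .
\label{eq:loss}
\end{equation}
We restore unit variance by moving the loss into the matrix:
\[
U_i:=\frac{1+\wt V_i}{1-\eta_i},\qquad
\wt M_{ij}:=M_{ij}\sqrt{(1-\eta_i)(1-\eta_j)},\qquad
\wt s:=t^2-\tr\wt M=s+\sum_id_i\eta_i .
\]
The $U_i$ are independent, bounded, and nonnegative, with mean one. Moreover,
\[
\E|U_i-1|\ge\E|\wt V_i+\eta_i|\ge\nu-2\eta_i\ge\nu/2 .
\]
Let $\wt\xi_i:=\eps_i(1+\wt V_i)^{1/2}$. Then $|\wt\xi|\le|\xi|$ and $Q_{\wt M}(\eps\circ\sqrt U)-\wt s=\norm{A\wt\xi}^2-t^2$. Lemma~\ref{lem:kahane}, applied given $|\xi|$, yields
\[
\Pr\bigl(Q_{\wt M}(\eps\circ\sqrt U)>\wt s\,\bigr)\le2e^{-p}\le e^{-(p-1)} .
\]

It remains to bound the moment in Proposition~\ref{prop:core}. For $k\in\{2,312\}$, split each expectation according to $B_i$ and use \eqref{eq:rare}:
\begin{equation}
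\sum_i\E|d_i\wt V_i|^k\le x_1^k\,S(x_1)+x_2^k\sum_i\Pr(B_i)\le Cs^k .
\label{eq:moments}
\end{equation}
We have $\tr\wt M_U-\tr\wt M=\sum_id_i(\wt V_i+\eta_i)$, and
\[
\norm{\wt M_U}_F=\Bigl\lVert\sum_i(1+\wt V_i)A_iA_i^\top\Bigr\rVert_F
\le\norm{\wt M}_F+\Bigl\lVert\sum_i(\wt V_i+\eta_i)A_iA_i^\top\Bigr\rVert_F .
\]
The variables $\wt V_i+\eta_i$ are independent and centred, and $\norm{A_iA_i^\top}_F=d_i$. By Rosenthal's inequality and \eqref{eq:moments}, both centred sums have $L^{312}$ norm at most $Cs$. Also $\norm{\wt M}_F\le\norm{M}_F\le Cs$ by \eqref{eq:size}. Proposition~\ref{prop:core}, applied with $(\wt M,\wt s,p-1,\nu/2)$ in place of $(M,s,p,\nu_0)$, therefore gives
\begin{equation}
\Pr\Bigl(Q_{\wt M}(\eps)\ge\Bigl(1-\frac{c_1}{p-1}\Bigr)\wt s\,\Bigr)\le Ce^{-p}.
\label{eq:almost}
\end{equation}

\emph{Step 6 (return to the original matrix).} Each entry of $M-\wt M$ is at most $\max_l\eta_l$ times the corresponding entry of $M$ in absolute value. So $\norm{M-\wt M}_F\le C\omega s$, by \eqref{eq:size} and \eqref{eq:loss}. Lemma~\ref{lem:bonami} gives
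\[
\Pr\bigl(|Q_M(\eps)-Q_{\wt M}(\eps)|>Cp\,\omega s\bigr)\le e^{-p}.
\]
By \eqref{eq:loss}, $\wt s\le(1+C\omega)s$. Since $\omega$ decays exponentially in $p$, for $p_0$ large we have
\[
(1-Cp\,\omega)\,s\ge\Bigl(1-\frac{c_1}{p-1}\Bigr)\wt s .
\]
Outside an event of probability $e^{-p}$, the inequality $Q_M(\eps)\ge s$ thus implies the event in \eqref{eq:almost}. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Corollary~\ref{cor:four} (four moments)}
\label{app:four}

We check condition (c), leaving aside the trivial case $V=0$. If $\E V^2<\infty$, then $x\,r(x)\le\E V^2$ and $v(x)\to\E V^2>0$. For a Student law with $d>2$ degrees of freedom, $\Pr(|V|>x)$ is asymptotic to a constant times $x^{-d/2}$. Then $x\,r(x)=O(x^2\Pr(|V|>x))=O(v(x))$.

For the counterexample, let $V$ take the value $z_j:=2^{2^j}$ with probability $c\,(j!)^2z_j^{-2}$ for $j\ge1$. Put the remaining mass at the point that makes $\E V=0$; for small $c>0$ this point lies in $(-1,0)$. Set $\xi_1:=\eps_1\sqrt{1+V}$. Then $\E|V|^q<\infty$ for all $0<q<2$. At $x=z_j/j$ with $j\ge2$,
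\[
x\,r(x)\ge\frac{c\,(j!)^2}{2j},\qquad
v(x)\le1+c\sum_{i<j}(i!)^2+c\,x^2\sum_{i\ge j}\frac{(i!)^2}{z_i^2}=O\Bigl(\frac{(j!)^2}{j^2}\Bigr).
\]
So (c) fails. \qed

\subsection{Proof of Theorem~\ref{thm:best} (the least level factor)}
\label{app:best}

\emph{Part (i).} For signs, Lemma~\ref{lem:kahane} gives $\Lambda\le2$. The example of Ni and Huo, with $A=[1,1]$, $u=(1,0)$, and $a=(1,1)$, gives equality at $t=1$.

For any other unit-variance law, it suffices by \eqref{eq:identity} to show that $\pi(\mu)\le1/2$. Let $R_n:=V_1+\dots+V_n$ and $\tau:=\inf\{n\ge1:R_n<0\}$. The Sparre Andersen identity \citep[\S XII.7]{feller1971} gives, for $0<z<1$,
\begin{equation}
\sum_{n\ge0}z^n\,\Pr(\tau>n)=\exp\Bigl\{\sum_{n\ge1}\frac{z^n}n\,\Pr(R_n\ge0)\Bigr\}\ge(1-z)^{-\pi(\mu)} .
\label{eq:sparre}
\end{equation}
The steps are centred and at least $-1$, so optional stopping gives $\E[R_n;\tau>n]=-\E[R_\tau;\tau\le n]\le1$. Both $(R_n)_+$ and the indicator of $\{\tau>n\}$ are nondecreasing in the steps. Harris's inequality therefore gives $\Pr(\tau>n)\,\E(R_n)_+\le1$. By Lemma~\ref{lem:sums}, $\E(R_n)_+\ge c\nu\sqrt n$. Hence $\Pr(\tau>n)=O(n^{-1/2})$, and the left side of \eqref{eq:sparre} is $O((1-z)^{-1/2})$. Letting $z\uparrow1$ gives $\pi(\mu)\le1/2$.

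\emph{Part (ii).} By Khintchine's theorem, a symmetric unimodal variable is the product of a nonnegative scale and an independent uniform variable on $[-1,1]$ \citep[\S V.9]{feller1971}. After conditioning on the scales, it suffices to treat uniform multipliers and to raise one coordinate of the envelope at a time. For any vectors $A_i$, the function
\[
x\mapsto\Pr\Bigl(\bigl\lVert xA_1+\textstyle\sum_{i>1}\xi_iA_i\bigr\rVert\le t\Bigr)
\]
is even, and it is log-concave by Pr\'ekopa's theorem. It is thus nonincreasing in $|x|$, which proves envelope monotonicity.

Conversely, suppose $\mu$ is envelope-monotone. Then $|\xi_1+h\xi_2|$ stochastically dominates $|\xi_1|$ for every $h>0$. Let $\varphi\ge0$ be smooth with compact support in $(0,\infty)$, and put $G(x):=\int_0^{|x|}\varphi$. Taylor's formula and dominated convergence give, as $h\downarrow0$,
\[
0\le\E G(\xi_1+h\xi_2)-\E G(\xi_1)=\tfrac12h^2\,\E\varphi'(|\xi_1|)+o(h^2).
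\]
So $\E\varphi'(|\xi_1|)\ge0$ for all such $\varphi$. The law of $|\xi_1|$ therefore has a nonpositive distributional derivative on $(0,\infty)$, and hence a nonincreasing density there.

Finally, Gauss's inequality for a unimodal law with mode zero and second moment one states that $\Pr(|\xi_1|\ge x)\le1-x/\sqrt3$ for $0<x\le2/\sqrt3$. Thus $\pi(\mu)\le1-1/\sqrt3$, and \eqref{eq:identity} gives $\Lambda(\mu)\ge(3+\sqrt3)/2$. \qed

\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{anderson1955}
T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.

\bibitem[Benjamini et~al.(2003)]{bks2003}
I.~Benjamini, G.~Kalai, and O.~Schramm. First passage percolation has sublinear distance variance. \emph{Ann. Probab.}, 31:1970--1978, 2003.

\bibitem[Bentkus and Dzindzalieta(2015)]{bentkus2015}
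V.~Bentkus and D.~Dzindzalieta. A tight Gaussian bound for weighted sums of Rademacher random variables. \emph{Bernoulli}, 21:1231--1237, 2015.

\bibitem[Birnbaum(1948)]{birnbaum1948}
Z.~W. Birnbaum. On random variables with comparable peakedness. \emph{Ann. Math. Statist.}, 19:76--81, 1948.

\bibitem[Chasapis et~al.(2021)]{chasapis2021}
G.~Chasapis, R.~Liu, and T.~Tkocz. Rademacher--Gaussian tail comparison for complex coefficients and related problems. arXiv:2106.02421, 2021.

\bibitem[Davidson and Flachaire(2008)]{davidson2008}
R.~Davidson and E.~Flachaire. The wild bootstrap, tamed at last. \emph{J. Econometrics}, 146:162--169, 2008.

\bibitem[Devroye and Lugosi(2008)]{devroye2008}
L.~Devroye and G.~Lugosi. Local tail bounds for functions of independent random variables. \emph{Ann. Probab.}, 36:143--159, 2008.

\bibitem[Eaton(1970)]{eaton1970}
M.~L. Eaton. A note on symmetric Bernoulli random variables. \emph{Ann. Math. Statist.}, 41:1223--1226, 1970.

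\bibitem[Efron(1969)]{efron1969}
B.~Efron. Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.}, 64:1278--1302, 1969.

\bibitem[Feller(1971)]{feller1971}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume~II. Wiley, second edition, 1971.

\bibitem[Figiel et~al.(1997)]{figiel1997}
T.~Figiel, P.~Hitczenko, W.~B. Johnson, G.~Schechtman, and J.~Zinn. Extremal properties of Rademacher functions with applications to the Khintchine and Rosenthal inequalities. \emph{Trans. Amer. Math. Soc.}, 349:997--1027, 1997.

\bibitem[Hsu et~al.(2012)]{hsu2012}
D.~Hsu, S.~M. Kakade, and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17(52):1--6, 2012.

\bibitem[Kanter(1977)]{kanter1977}
M.~Kanter. Unimodality and dominance for symmetric random vectors. \emph{Trans. Amer. Math. Soc.}, 229:65--85, 1977.

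\bibitem[Keller and Klein(2019)]{keller2019}
N.~Keller and O.~Klein. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. \emph{Discrete Anal.}, 2019. arXiv:1710.07429.

\bibitem[Kesten and Maller(1994)]{kesten1994}
H.~Kesten and R.~A. Maller. Infinite limits and infinite limit points of random walks and trimmed sums. \emph{Ann. Probab.}, 22:1473--1513, 1994.

\bibitem[Klartag and Sodin(2021)]{klartag2021}
B.~Klartag and S.~Sodin. Local tail bounds for polynomials on the discrete cube. arXiv:2112.13902, 2021.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Mammen(1993)]{mammen1993}
E.~Mammen. Bootstrap and wild bootstrap for high dimensional linear models. \emph{Ann. Statist.}, 21:255--285, 1993.

\bibitem[Nayar and Tkocz(2018)]{nayar2018}
P.~Nayar and T.~Tkocz. A multidimensional analogue of the Rademacher--Gaussian tail comparison. \emph{Proc. Amer. Math. Soc.}, 146:413--419, 2018.

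\bibitem[Ni and Huo(2026)]{niHuo2026}
Y.~Ni and X.~Huo. Upper confidence bounds for the prediction error of kernel ridge regression via Gaussian refitting. arXiv preprint, July 2026.

\bibitem[O'Donnell(2014)]{odonnell2014}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. \emph{Ann. Statist.}, 22:357--368, 1994.

\bibitem[Pinelis(1998)]{pinelis1998}
I.~Pinelis. Optimal tail comparison based on comparison of moments. In \emph{High Dimensional Probability}, Progr. Probab.~43, pages 297--314. Birkh\"auser, 1998.

\bibitem[Wainwright(2025)]{wainwright2025}
M.~J. Wainwright. Wild refitting for black box prediction. arXiv:2506.21460, 2025.

\bibitem[Webb(2023)]{webb2023}
M.~D. Webb. Reworking wild bootstrap-based inference for clustered errors. \emph{Canad. J. Econ.}, 56:839--858, 2023.

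\end{thebibliography}

\end{document}
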